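# PAC RANKING AND SELECTION OF CORRELATED NORMAL ALTERNATIVES WITH ALMOST LINEAR SCREENING TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The probably approximately correct (PAC) procedure of Zhong and Hong compares all pairs of $k$ alternatives. Screening against a single leader removes this quadratic cost, but gives up common random numbers. We ask whether the speed and the variance reduction can be had together, for jointly normal outputs with unknown covariances. Under the orthogonal vectors conjecture, the all-pairs eliminations cannot be reproduced in strongly subquadratic time. Nevertheless, we construct a batch-sequential PAC procedure that, with the PAC probability, takes $\mathcal O(k\log k+H(\log\log k)^3)$ observations and performs $k^{1+o(1)}$ operations beyond a constant per observation. Here $H\ge k-1$ is the cost of eliminating every alternative by its most favorable opponent. The published bound $\mathcal O(H\log k)$ comes from a quadratic-time procedure. These rates assume a fixed PAC probability, and that the tolerance and the standard deviations of the pairwise differences lie within polynomial factors in $k$ of one another. General bounds are also given.

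## 1 INTRODUCTION

Ranking-and-selection (R&S) procedures use simulation to find an alternative whose mean is largest, or nearly so. Fully sequential procedures, e.g., Paulson (1964) and Kim and Nelson (2001), let any surviving alternative eliminate any other. This is especially valuable under common random numbers (CRNs), because a slightly better but strongly correlated opponent may eliminate an alternative long before the best one can. It is also expensive. For large $k$, the comparisons can take longer than the simulation (Luo et al. 2015; Ni et al. 2017).

Zhong and Hong (2018) widen Paulson's continuation regions to obtain the *probably approximately correct* (PAC) guarantee. Their unknown-variance procedure has two versions. One permits CRNs and compares all pairs. The other follows Hong et al. (2016) and compares each survivor with a single leader, but it assumes independent sampling. The speed-up in Zhong et al. (2022) has the same restriction. Must a user choose between fast screening and the savings of CRNs?

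Earlier work offers one or the other. Knockout tournaments (Zhong and Hong 2022) and correlation-based clustering (Zhang and Peng 2024) avoid comparing all pairs and attain the optimal worst-case growth in $k$. Their sample-size bounds do not credit each alternative with its most favorable opponent. Saad et al. (2023) obtain a bound that does. Let $\mu_i$ be the means, with $\mu_k$ the largest, let $\sigma_{ij}^2$ be the variance of the difference between the outputs of $i$ and $j$, and let $\bar\sigma=\max\sigma_{ij}$. For a tolerance $\delta$, put

$$H=\sum_{i\ne k}\max\left\{1,\ \min\left\{\frac{\bar\sigma^2}{\delta^2},\ \min_{j:\mu_j>\mu_i}\frac{\sigma_{ij}^2}{(\mu_j-\mu_i)^2}\right\}\right\}. \tag{1}$$

When the best alternative leads by more than $\delta$, Theorem 5.1 of Saad et al. (2023) identifies it, with probability $1-\alpha$, from $\mathcal O(H\log(k\Lambda/\alpha))$ observations, where $\Lambda$ is the largest summand in (1). Their procedure compares all pairs of survivors in every round.

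We show that no such choice is needed. For normal outputs with all $\sigma_{ij}>0$, let

$$\kappa=\frac{\bar\sigma}{\min\{\delta,\min_{i\neq j}\sigma_{ij}\}},\qquad \mathcal L=\log(k\kappa/\alpha).$$

For any $\varepsilon\in[1/\log_2k,1]$, with probability at least $1-\alpha$, our procedure selects an alternative within $\delta$ of the best from

$$\mathcal O\left(k\log(k/\alpha)+\varepsilon^{-2}H\log(\mathcal L/\alpha)\right)$$

observations. Beyond a constant per observation, the whole run needs $k^{1+\varepsilon}\mathcal L^{\mathcal O(1)}$ operations. For fixed $\alpha$ and $\kappa\le k^{\mathcal O(1)}$, the screening time can therefore be almost linear while the sample-size bound matches that of Saad et al. (2023), and improves on it when $H/k\to\infty$.

The procedure replaces the matrix of standard deviations by the path metric of a sparse graph. The distortion of this metric costs the factor $\varepsilon^{-2}$. We pay for it by dropping the Bonferroni correction over $k$ alternatives, so that each alternative meets only its nearest neighbors and one local leader. Some false eliminations then occur, and a lost alternative may have been the only cheap opponent of many others. A review step limits this damage.

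Several tools are borrowed. Elimination rounds with growing sample sizes appear in Even-Dar et al. (2006) and Zhong and Hong (2022), and the pairing of nearest neighbors with random pivots in Thorup and Zwick (2005). The shifted grids are due to Chan (1998). The graph follows Har-Peled et al. (2013), with the hash functions of Datar et al. (2004). Saad et al. (2023) already use the transitivity of standardized gaps and sample eliminated alternatives as opponents. For independent alternatives, bounds with an iterated logarithm are known (Karnin et al. 2013).

Section 2 develops the procedure when bounds on the $\sigma_{ij}$ are known. Section 3 treats unknown covariances and counts the operations. Section 4 gives two lower bounds for all-pairs procedures.

## 2 PROCEDURE FOR KNOWN VARIANCE BOUNDS

Let $\mathbb K=\{1,\ldots,k\}$, with $k\ge2$, and let $\delta>0$ and $0<\alpha\le1/2$. Throughout, replications are independent $N(\mu,\Sigma)$ vectors and $\sigma_{ij}>0$ for $i\ne j$. To *simulate a set $A$ $n$ times* is to observe the coordinates in $A$ of $n$ new replications. This batch costs $n|A|$ observations, and $\bar X_i$ always denotes an average within the current batch. Alternative $i$ is $\delta$-optimal if $\mu_i\ge\mu_k-\delta$. A procedure is $(\delta,\alpha)$-PAC if, for every $\mu$, it selects such an alternative with probability at least $1-\alpha$. Arithmetic operations, roundings, comparisons and random draws have unit cost.

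### 2.1 Screening against a Single Leader

Zhong and Hong (2018) compute the sample variances $S_{ij}^2$ of the differences from $n_0$ initial replications. For a parameter $\lambda\in(0,\delta)$, alternative $j$ eliminates $i$ after $t\ge n_0$ replications if

$$t\left(\bar X_j(t)-\bar X_i(t)\right)>h^2S_{ij}^2+(\delta-\lambda)t,\qquad h^2=\frac{n_0-1}{4(\delta-\lambda)}\left[\left(\frac{k-1}{\alpha}\right)^{2/(n_0-1)}-1\right]. \tag{2}$$

If $S_{ij}^2$ is replaced by $S_i^2+S_j^2$, the strongest opponent is the same for every $i$. Observe that $S_i^2+S_j^2$ is a path length in a star. For a boundary proportional to path length in any sparse graph, one shortest-path computation finds the strongest opponent of every alternative. This suggests the following setting.

**Assumption 1 (Known Variance Bounds)** We are given points $v_i\in\mathbb R^{n_0}$, a connected weighted graph on $\mathbb K$ with path metric $d$, and numbers $c\ge1$ and $0<\underline d\le\bar d$ such that, for $i\ne j$,

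$$\sigma_{ij}\le\|v_i-v_j\|\le d_{ij}\le c\|v_i-v_j\|,\qquad \underline d\le\|v_i-v_j\|\le\bar d.$$

In a batch of at least $2x/\beta^2$ replications, the normal tail bound gives

$$\mathbb P\left(\bar X_j-\bar X_i-(\mu_j-\mu_i)>\beta\sigma_{ij}\right)\le e^{-x}. \tag{3}$$

Call a batch *$\beta$-accurate* if it estimates every difference $\mu_j-\mu_i$ among its members to within $\beta d_{ij}$. By (3), this fails with probability at most $k^2e^{-x}$.

Say that $j$ *$\beta$-dominates* $i$ if $\mu_j-\mu_i>\beta d_{ij}$. Define

$$\gamma_i=\max_{j\ne i}(\mu_j-\mu_i)^+/d_{ij},$$

so that $\gamma_k=0$. For each $u\in\mathbb K$ and $\beta>0$, fix a maximizer $\pi_\beta(u)$ of $\mu_j-\beta d_{uj}$ over $j\in\mathbb K$. These quantities are used only in the analysis.

**Lemma 1** Let $p=\pi_\beta(u)$. Then $\gamma_p\le\beta$. If $\mu_j-\mu_i>\beta(d_{ij}+2d_{iu})$ for some $j$, then $p$ $\beta$-dominates $i$. In particular, $p$ $\beta$-dominates $u$ if $\gamma_u>\beta$.

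*Proof.* If some $w$ $\beta$-dominated $p$, the triangle inequality would give $\mu_w-\beta d_{uw}>\mu_p-\beta d_{up}$, contrary to the choice of $p$. For the second claim,

$$\mu_p-\beta d_{ip}\ge\mu_p-\beta d_{up}-\beta d_{iu}\ge\mu_j-\beta d_{uj}-\beta d_{iu}\ge\mu_j-\beta(d_{ij}+2d_{iu})>\mu_i.$$

The last claim is the case $i=u$. ∎

### 2.2 Procedure 1

Set $g=35$, and let $\beta_r=g^{-r}$ and $t_r=g^{2r}$ for every integer $r$. Let $R$ be the least nonnegative integer with $\beta_R\bar d\le\delta$.

A *scale* is an integer power of two $\rho\in[\underline d,2\bar d)$. For each scale and each $a\in\{0,\ldots,n_0\}$, form the grid of half-open cubes of side $4(n_0+1)\rho$ with a vertex at $4a\rho(1,\ldots,1)$. The *depth* of a point in a cube is its distance to the complement of the cube. At each scale, every point has depth at least $2\rho$ in some cube. Indeed, each of its $n_0$ coordinates is closer than $2\rho$ to a grid hyperplane for at most one of the $n_0+1$ shifts.

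Let $L$ be the least integer that is at least each of

$$g^2,\qquad R+1,\qquad \text{the number of grids},\qquad 4c(n_0+1)^{3/2},\qquad 8\log(k/\alpha).$$

Identify a cube $Q$ of scale $\rho$ with the set of alternatives whose points it contains. Its diameter under $d$ is at most $L\rho$. Let $Q^s$ be the set of its members of depth at least $s\rho/L$. Finally, put

$$\ell=\lceil44\log(L/\alpha)\rceil,\qquad q=\ell L,\qquad\theta=\alpha L^{-20},$$

and let $m$ be the least integer with $g^m\ge5L^2$. Since $L\ge g^2$ and $\ell\le e^{\ell/2}$,

$$g^m\le L^3,\qquad 2\ell Le^{-\ell}\le\theta. \tag{4}$$

The procedure calls a tournament in which noisy alternatives carry a handicap.

**Knockout$(A,e,b)$.** The inputs are a set $A$, weights $e_u\ge0$ with $\sigma_{uw}\le e_u+e_w$ on $A$, and $b\in(0,5]$. Put $b_a=b(1+1/(a+1))$. In round $a=1,2,\ldots$, pair the remaining alternatives, with at most one bye. Simulate each pair $\lceil8\ell a^2(a+1)^2/b^2\rceil$ times and keep the member with the larger value of $\bar X_u-\frac12(b_{a-1}+b_a)e_u$. Return the last alternative left.

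**Lemma 2** Knockout takes $\mathcal O(\ell|A|/b^2)$ observations. For each fixed $j\in A$, with probability at least $1-Le^{-\ell}$, its winner $w$ satisfies

$$\mu_w-be_w\ge\mu_j-2be_j.$$

*Proof.* Round $a$ has at most $2^{1-a}|A|$ matches, which gives the cost. Let $w_0=j$, and let $w_a$ be the winner of the round-$a$ match of $w_{a-1}$, or $w_{a-1}$ itself after a bye. By (3), except with probability $e^{-\ell}$, the error in favor of the opponent is at most $(b_{a-1}-b_a)/2=b/(2a(a+1))$ times the sum of the two weights. In that case, whichever alternative wins,

$$\mu_{w_a}-b_ae_{w_a}\ge\mu_{w_{a-1}}-b_{a-1}e_{w_{a-1}}.$$

There are at most $L$ rounds, $b_0=2b$, and $b_a\ge b$. ∎

**Procedure 1 (Normal Observations with Known Variance Bounds)**

**Input:** $\delta$, $\alpha$, and the objects in Assumption 1.

**Initialization:** Set $\mathbb I=\mathbb K$ and the phase number $r=0$.

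**Review:** Set $\mathbb I_r=\mathbb I$, $z=r-m$ and $U_0=\mathbb K$. If $z\ge0$, do the following for levels $s=0,\ldots,z$.

- Call a cube $Q$ *affordable* if $|U_s\cap Q^s|\,t_s\le|\mathbb I_r\cap Q|\,t_z$. Let $A_s$ be the union of $U_s\cap Q^s$ over the affordable cubes of all grids.
- Simulate $A_s$ $2Lt_s$ times. *Strike* each $u\in A_s$ with $\max_{j\in A_s}\{\bar X_j-2\beta_sd_{uj}\}>\bar X_u$.
- Remove the struck alternatives from $\mathbb I$, and remove them from $U_s$ to obtain $U_{s+1}$.

**Screening:**

- For each $i\in\mathbb I$, let $O_i$ list the $q$ members of $\mathbb I$ nearest to $i$ under $d$, with ties broken by index. If $|\mathbb I|\le q$, let $O_i=\mathbb I$ and skip the next item.
- Draw $\lceil|\mathbb I|/L\rceil$ pivots independently and uniformly from $\mathbb I$. Assign each $u\in\mathbb I$ to a nearest pivot $p(u)$. In each resulting cell, run Knockout with $e_u=d_{u,p(u)}$ and $b=5\beta_r$. Call the winners *leaders*. Simulate the set of leaders $2\ell Lt_r$ times, and add to each $O_i$ a leader $w$ that maximizes $\bar X_w-4\beta_rd_{iw}$.
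- Simulate $\mathbb I$ $2\ell t_r$ times. Remove from $\mathbb I$ every $i$ with $\bar X_j-\bar X_i>2\beta_rd_{ij}$ for some $j\in O_i$.

**Stopping Rule:**

- If $|\mathbb I|\le1$, select its member, or any alternative if it is empty.
- Else if $r=R$, select the winner of Knockout on $\mathbb I$ with $e_u=\bar d$ and $b=\beta_R$.
- Otherwise, increase $r$ by one and go to **Review**.

**Remark 1** Review may simulate an eliminated alternative, but only as an opponent. No alternative returns to contention.

Call the level-$s$ batch of a Review *accurate* if it is $\beta_s$-accurate. Such a batch has two properties.

- **(R1)** It strikes $u$ only if $\gamma_u>\beta_s$.
- **(R2)** It strikes every $u\in A_s$ that is $3\beta_s$-dominated by a member of $A_s$.

A run has at most $L^2$ Review batches, so

$$\mathbb P(\text{some Review batch is inaccurate})\le L^2k^2e^{-L}\le\alpha/L. \tag{5}$$

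The next lemma shows that the short lists $O_i$ are almost as effective as the full set of opponents.

**Lemma 3** Condition on the history before the Screening step of phase $r$, and fix $i\in\mathbb I$.

(a) If $\gamma_i\le\beta_r$, the step eliminates $i$ with probability at most $\theta$.

(b) If some $j\in\mathbb I$ $\beta_{r-1}$-dominates $i$, then $i$ survives the step with probability at most $\theta$.

*Proof.* Write $\beta=\beta_r$. The list $O_i$ is fixed before the last batch is drawn. By (3) and (4), the probability in (a) is at most $(q+1)e^{-\ell}\le\theta$.

For (b), we show that, except with probability $(L+2)e^{-\ell}$, the list contains an alternative that $3\beta$-dominates $i$. The last batch then eliminates $i$ except with probability $e^{-\ell}$, and (4) finishes the proof.

If $j$ is among the $q$ nearest members, it is such an alternative. Otherwise, those $q$ members all lie within $d_{ij}$ of $i$. One of them is a pivot except with probability $e^{-q/L}=e^{-\ell}$, and then $p=p(j)$ satisfies $d_{jp}\le2d_{ij}$. By Lemma 2, except with probability $Le^{-\ell}$, the leader $w$ of this cell satisfies $\mu_w-5\beta d_{wp}\ge\mu_j-10\beta d_{jp}$. Since $d_{iw}\le d_{ij}+d_{jp}+d_{pw}$,

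$$\mu_w-5\beta d_{iw}\ge\mu_j-15\beta d_{jp}-5\beta d_{ij}\ge\mu_j-35\beta d_{ij}>\mu_i.$$

The batch of leaders is $\beta$-accurate except with probability $k^2e^{-\ell L}\le e^{-\ell}$. Let $o$ be the leader added to $O_i$. From its maximizing property and $d_{ow}\le d_{io}+d_{iw}$, we obtain

$$\mu_o-3\beta d_{io}\ge\mu_w-5\beta d_{iw}>\mu_i.\qquad∎$$

**Theorem 1** If Assumption 1 holds, Procedure 1 is a $(\delta,\alpha/4)$-PAC procedure.

*Proof.* Since $\gamma_k=0$, no accurate Review batch strikes $k$. By Lemma 3(a), the Screening steps eliminate $k$ with total probability at most $L\theta$. If $k$ reaches the final Knockout, Lemma 2 shows that the winner has mean at least $\mu_k-\beta_R\bar d\ge\mu_k-\delta$, except with probability $\theta$. With (5), the error probability is at most $\alpha/L+(L+1)\theta\le\alpha/4$. ∎

### 2.3 Efficiency

Put

$$\Lambda_u=\max\{1,\min\{\gamma_u^{-2},t_R\}\},\qquad H_d=\sum_{u\ne k}\Lambda_u.$$

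Thus $\Lambda_u\ge t_s$ if $s\le0$, and also if $s\le R$ and $\gamma_u\le\beta_s$.

Consider the moment just after the Review of phase $r$. Call $i\in\mathbb I$ an *orphan* if $\gamma_i>\beta_{r-1}$ but no member of $\mathbb I$ $\beta_{r-1}$-dominates it. Lemma 3(b) does not apply to orphans. Call $u\in\mathbb K$ *exposed* if $\pi_{\beta_{r-1}}(u)\notin\mathbb I$, and let $Y_r$ be the sum of $\Lambda_u$ over exposed $u\ne k$. Review ensures that the cost of the orphans can be charged to exposed alternatives.

**Lemma 4** If the Review batches of phase $r$ are accurate, there are at most $L^{15}Y_r/t_r$ orphans.

*Proof.* Let $z=r-m$ and $t^*=t_{z-m-1}$. Every orphan differs from $k$ and, by Lemma 1, is exposed. If $z<0$ or $\gamma_i\le\beta_{z-1}$, then $\Lambda_i\ge t^*$. There are at most $Y_r/t^*$ orphans of this kind.

Now let $z\ge0$, and let $i$ be an orphan with $\gamma_i>\beta_{z-1}$. Then $j=\pi_{\beta_{z-1}}(i)$ $\beta_{z-1}$-dominates $i$, and $\gamma_j\le\beta_{z-1}$. By (R1), $j\in U_z$. Choose the scale with $\rho/2<\|v_i-v_j\|\le\rho$, and a cube $Q$ of that scale in which $v_i$ has depth at least $2\rho$. Both $i$ and $j$ belong to $Q^s$ for all $s\le z$.

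*Every member of $Q$ is exposed.* For $u\in Q$ we have $d_{iu}\le L\rho\le2Ld_{ij}$, so

$$\mu_j-\mu_i>5L^2\beta_{r-1}d_{ij}\ge\beta_{r-1}(d_{ij}+2d_{iu}).$$

By Lemma 1, $\pi_{\beta_{r-1}}(u)$ $\beta_{r-1}$-dominates $i$. As $i$ is an orphan, that alternative is not in $\mathbb I$.

*The cube $Q$ is unaffordable at some level.* Otherwise $i,j\in A_z$, and (R2) would strike $i$. Let $s\le z$ be the first unaffordable level.

*Every $u\in U_s\cap Q^s$ has $\Lambda_u\ge t_{s-m-1}$.* This is immediate if $s\le m$. Let $s>m$, put $\phi=\beta_{s-m-1}$, and suppose that $\gamma_u>\phi$. Then $p=\pi_\phi(u)$ $\phi$-dominates $u$, and $p\in U_{s-m}$ by (R1). If $p\in Q^{s-m}$, both $u$ and $p$ belong to $A_{s-m}$, so $u$ is struck at that level, contrary to $u\in U_s$. Hence $p\notin Q^{s-m}$. Depth is 1-Lipschitz, and therefore

$$d_{up}\ge\rho/L\ge d_{uj}/L^2.$$

Using $\gamma_j\le\beta_{s-1}$ and $\phi\ge5L^2\beta_{s-1}$, we find

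$$\begin{aligned}\mu_j-\mu_u&=(\mu_p-\mu_u)-(\mu_p-\mu_j)\\&>\phi d_{up}-\beta_{s-1}(d_{up}+d_{uj})\\&\ge\beta_{s-1}(4L^2d_{up}-d_{uj})\ \ge\ 3\beta_{s-1}d_{uj}.\end{aligned}$$

Both $u$ and $j$ belong to $A_{s-1}$, so $u$ is struck at level $s-1$, again a contradiction. Thus $\gamma_u\le\phi$, as required.

Unaffordability gives $|U_s\cap Q^s|>|\mathbb I_r\cap Q|\,t_z/t_s\ge1$. At least half of the members of $U_s\cap Q^s$ therefore differ from $k$, and

$$\sum_{u\in Q\setminus\{k\}}\Lambda_u\ge\tfrac12|U_s\cap Q^s|\,t_{s-m-1}\ge\tfrac12|\mathbb I_r\cap Q|\,t^*.$$

Sum this over the distinct cubes so obtained. They cover the orphans of the second kind and contain only exposed alternatives. Each alternative lies in at most $L$ cubes, so these orphans number at most $2LY_r/t^*$. Finally, $t_r/t^*=g^{4m+2}\le L^{13}$ and $2L+1\le L^2$. ∎

**Theorem 2** If Assumption 1 holds, then with probability at least $1-\alpha/4$, Procedure 1 takes $\mathcal O(\ell H_d)$ observations. The implied constant is absolute.

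*Proof.* In phase $r$, affordability gives $|A_s|t_s\le L|\mathbb I_r|t_z$. Review therefore costs at most $2L^3|\mathbb I_r|t_z\le|\mathbb I_r|t_r$. Screening costs $\mathcal O(\ell|\mathbb I_r|t_r)$, by Lemma 2 and because there are at most $2|\mathbb I_r|/L$ leaders.

Let $\mathbb I_{r+1}$ be the set left by phase $r$, and put $N_r=(|\mathbb I_r|-1)^+$. A phase or the final Knockout starts only with at least two alternatives. The total cost is thus $\mathcal O(\ell V)$, where $V=\sum_{r=0}^{R+1}t_rN_r$.

For the analysis, halt the run at the first inaccurate Review batch. Let $B_r$ count the members of $\mathbb I_{r+1}$ with $\gamma_i>\beta_{r-1}$. If phase $r$ is not completed, set $N_{r+1}=B_r=Y_r=0$. Then

$$N_{r+1}\le|\{i\ne k:\gamma_i\le\beta_{r-1}\}|+B_r.$$

Each $i$ counted in the first term has $t_{r+1}\le g^4\Lambda_i$. Summing geometric series and using $N_0\le H_d$ gives

$$V\le3g^4H_d+Z,\qquad Z=\sum_{r=0}^Rt_{r+1}B_r. \tag{6}$$

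Fix $u$ and $r$. The alternative $p=\pi_{\beta_{r-1}}(u)$ is nonrandom and has $\gamma_p\le\beta_{r-1}$. By (R1), no accurate Review up to phase $r$ strikes it. By Lemma 3(a), each earlier Screening step eliminates it with probability at most $\theta$. Hence $\mathbb E[Y_r]\le L\theta H_d$.

An alternative counted by $B_r$ is either an orphan or a survivor covered by Lemma 3(b). With Lemma 4,

$$\mathbb E[B_r]\le L^{16}\theta H_d/t_r+2\theta\,\mathbb E[N_r].$$

Multiply by $t_{r+1}\le Lt_r$, sum over at most $L$ phases, and apply (6):

$$\mathbb E[Z]\le L^{18}\theta H_d+2L\theta\left(3L^2H_d+\mathbb E[Z]\right).$$

Since $Z$ is bounded and $\theta=\alpha L^{-20}$, it follows that $\mathbb E[Z]\le\alpha H_d/L$. By Markov's inequality and (5), except with probability $2\alpha/L$, the run is not halted and $Z\le H_d$. Then $V\le(3g^4+1)H_d$. ∎

## 3 PROCEDURE FOR UNKNOWN COVARIANCES

We now construct the objects of Assumption 1 from a first stage, without forming the matrix of sample variances.

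### 3.1 Procedure 2

**Assumption 2 (Unknown Covariances)** Replications are independent $N(\mu,\Sigma)$ vectors with $\mu$ and $\Sigma$ unknown, and $\sigma_{ij}>0$ for $i\neq j$.

**Procedure 2 (Normal Observations with Unknown Covariances)**

**Input:** $\delta>0$, $\alpha\in(0,1/2]$ and $\varepsilon\in[1/\log_2k,1]$.

**Initialization:** Simulate $\mathbb K$ $n_0=1+\lceil4\log(8k^2/\alpha)\rceil$ times, and let

$$v_i=\frac{2}{\sqrt{n_0-1}}\left(X_{i,1}-\bar X_i,\ldots,X_{i,n_0}-\bar X_i\right),$$

so that $\|v_i-v_j\|=2S_{ij}$. Let $\underline d$ be the smallest gap between the first coordinates of the $v_i$, and let $\bar d=2\max_i\|v_i-v_1\|$.

**Graph:** Join alternative 1 to all others. Then, for each scale $\rho$, repeat the following $\lceil2k^\varepsilon\log(8k^2/\alpha)\rceil$ times.

- Draw $\lceil3\log k\rceil$ independent functions $v\mapsto\lfloor\varepsilon\langle G,v\rangle/(10\rho)+\xi\rfloor$, where $G$ is a standard normal vector and $\xi$ is an independent uniform variable on $[0,1]$.
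- Group the alternatives on which all these functions agree. In each group, join one member to all the others.

Give each edge $\{i,j\}$ the length $\|v_i-v_j\|$.

**Selection:** Run Procedure 1 with $c=122/\varepsilon$, using new replications.

**Lemma 5** With probability at least $1-\alpha/2$, Assumption 1 holds, $\|v_i-v_j\|\le4\sigma_{ij}$ for all pairs, and

$$\underline d\ge\frac{\alpha\min_{i\ne j}\sigma_{ij}}{2k^2\sqrt{n_0}}.$$

*Proof.* Let $\nu=n_0-1$. The variable $\nu S_{ij}^2/\sigma_{ij}^2$ is $\chi^2_\nu$. The Chernoff bound $(xe^{1-x})^{\nu/2}$, at $x=1/4$ and $x=4$, shows that $\sigma_{ij}\le2S_{ij}\le4\sigma_{ij}$ except with probability $2e^{-\nu/4}$. The union over pairs has probability at most $\alpha/8$.

The first coordinate of $v_i-v_j$ is $N(0,4\sigma_{ij}^2/n_0)$. Its absolute value is below $x\sigma_{ij}$ with probability at most $x\sqrt{n_0/(2\pi)}$. The bound on $\underline d$ therefore fails with probability at most $\alpha/8$. The inequalities $\underline d\le\|v_i-v_j\|\le\min\{\bar d,d_{ij}\}$ always hold.

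It remains to bound $d_{ij}$. Condition on the points, and take the scale with $\rho/2<\|v_i-v_j\|\le\rho$. One function separates $i$ and $j$ with probability at most $\varepsilon/10$. They share a group in a given repetition with probability at least

$$(1-\varepsilon/10)^{\lceil3\log k\rceil}\ge k^{-\varepsilon}.$$

A point farther than $30\rho/\varepsilon$ from $v_i$ agrees with $v_i$ on one function with probability at most $\mathbb P(|N(0,1)|\le1/3)<1/e$. So the group of $i$ contains such a point with probability at most $k^{-2}$. With probability at least $k^{-\varepsilon}/2$, the repetition thus supplies a path from $i$ to $j$ of length at most

$$60\rho/\varepsilon+\rho\le c\|v_i-v_j\|.$$

All repetitions fail with probability at most $\alpha/(8k^2)$. A union bound completes the proof. ∎

**Theorem 3** Suppose that Assumption 2 holds. With probability at least $1-\alpha$, Procedure 2 selects a $\delta$-optimal alternative, takes

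$$T\le C\left(k\log(k/\alpha)+\varepsilon^{-2}H\log(\mathcal L/\alpha)\right)$$

observations, and performs at most $C(T+k^{1+\varepsilon}\mathcal L^{C})$ operations. Here $C$ is an absolute constant, and $H$, $\kappa$ and $\mathcal L=\log(k\kappa/\alpha)$ are as in Section 1.

*Proof of the statistical claims.* Condition on a first stage and a graph for which the conclusions of Lemma 5 hold. Theorems 1 and 2 apply, and the total failure probability is at most $\alpha/2+\alpha/4+\alpha/4$.

We have $d_{ij}\le4c\sigma_{ij}$ and $\bar d\le8\bar\sigma$, so $t_R\le\max\{1,64g^2\bar\sigma^2/\delta^2\}$. Hence $H_d=\mathcal O(\varepsilon^{-2}H)$. Also, $n_0$, $R$, $c$ and the number of scales are all $\mathcal O(\mathcal L)$. Thus $L=\mathcal O(\mathcal L^3)$ and $\ell=\mathcal O(\log(\mathcal L/\alpha))$. Adding the $kn_0$ first-stage observations gives the bound on $T$. ∎

### 3.2 Counting the Operations

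*Proof of the computational claim in Theorem 3.* We remain on the event of Lemma 5. Sorting finds $\underline d$, the hash groups and the nonempty cubes. Each repetition adds fewer than $k$ edges. The graph therefore has $E\le k^{1+\varepsilon}\mathcal L^{\mathcal O(1)}$ edges and is built within a bound of the same form. Procedure 1 consults $d$ in only two ways.

First, given a set $A$, values $y_j$ on $A$, and $b>0$, it needs a maximizer of $y_j-bd_{ij}$ over $j\in A$, and its distance, for every $i$. Add a source joined to each $j\in A$ by an edge of length $(\max_Ay-y_j)/b$. One run of Dijkstra's algorithm gives all the answers in $\mathcal O(E\log k)$ operations. This covers each level of Review, the assignment to pivots (with $y=0$), and the choice of leaders for the lists. There are $\mathcal O(L^2)$ such runs.

Second, once per phase, it needs the $q$ members of $\mathbb I$ nearest to each vertex. Run Dijkstra's algorithm from all members of $\mathbb I$ at once, ordering labels by distance and then by source index. Let each vertex accept and forward only its first $q$ distinct sources. This is correct because a source among the first $q$ at $i$ is also among the first $q$ at every vertex of a shortest path from that source to $i$. The cost is $\mathcal O(qE\log(qk))$.

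Testing affordability costs $\mathcal O(kL)$ per level, and the tests against the lists cost $\mathcal O(kq)$ per phase. Sample averages and knockout matches cost $\mathcal O(T)$ in total. Since $L$ and $q$ are polynomial in $\mathcal L$, the claim follows. ∎

Taking $\varepsilon=1/\log\log k$ gives the rates in the abstract.

**Corollary 1** Under Assumption 2, fix $\alpha$ and let $k\to\infty$ with $\kappa\le k^{\mathcal O(1)}$. Procedure 2 with $\varepsilon=1/\log\log k$ is $(\delta,\alpha)$-PAC. With probability at least $1-\alpha$, it takes

$$T=\mathcal O\left(k\log k+H(\log\log k)^3\right)$$

observations and performs $\mathcal O(T)+k^{1+o(1)}$ operations.

As $H\ge k-1$, this bound on $T$ is always $\mathcal O(H\log k)$. It is $o(H\log k)$ whenever $H/k\to\infty$.

## 4 LOWER BOUNDS FOR ALL-PAIRS PROCEDURES

One might hope to keep rule (2) and merely evaluate it faster. The *orthogonal vectors* problem asks whether two sets $\mathcal A,\mathcal B\subseteq\{0,1\}^D$, of total size $k$, contain $a\in\mathcal A$ and $b\in\mathcal B$ with $\langle a,b\rangle=0$. The orthogonal vectors conjecture states that no randomized algorithm solves it in time $k^{2-\eta}D^{\mathcal O(1)}$ for any $\eta>0$. On conventional machines, it follows from the randomized strong exponential time hypothesis (Williams 2005). We adapt the usual reduction to nearest-neighbor search (Alman and Williams 2015) so that it applies to simulated data.

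**Proposition 1** Fix $\alpha=0.05$, $\lambda=\delta/2$ and $0<\eta<1$. Suppose that an algorithm, given the first-stage data, finds the survivors of (2) at $t=n_0$ in $k^{2-\eta}n_0^{\mathcal O(1)}$ operations. Suppose that it succeeds with probability at least $3/4$ for every $n_0$, every $\delta$ and every instance satisfying Assumption 2. Then orthogonal vectors can be solved with probability at least $2/3$ in $k^{2-\eta}(D\log k)^{\mathcal O(1)}$ operations.

*Proof.* Create one alternative for each vector. In $\mathbb R^{3D}$, put

$$y_a=(a,\mathbf 1-a,\mathbf 0),\qquad y_b=-(b,\mathbf 0,\mathbf 1-b).$$

Let $n_0=\lceil C'D^2\log k\rceil$ for a large constant $C'$, and let $\delta=n_0^{-2}$. Then $h^2\ge\log((k-1)/\alpha)/\delta\ge n_0^2$. Generate replications by

$$X_i=\mu_i+\langle y_i,G\rangle/h,\qquad\mu_a=0,\qquad\mu_b=(2D+1)/n_0,$$

where $G$ is a standard normal vector. Thus $0<h^2\sigma_{ij}^2=\|y_i-y_j\|^2\le4D$.

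Alternative $j$ eliminates $a\in\mathcal A$ exactly when

$$n_0(\bar X_j-\bar X_a)-h^2S_{aj}^2-(\delta-\lambda)n_0>0.$$

By the normal and chi-square tail bounds, with probability at least $0.95$, the left side differs from

$$n_0(\mu_j-\mu_a)-\|y_a-y_j\|^2$$

by $\mathcal O(D\sqrt{\log k/n_0})$ for all pairs. This error is less than 1 when $C'$ is large. The last display equals $1-2\langle a,b\rangle$ for $j=b\in\mathcal B$, and is at most $-2$ for $j\in\mathcal A\setminus\{a\}$. So a member of $\mathcal A$ is eliminated exactly when an orthogonal pair exists. Generating the data takes $\mathcal O(kDn_0)$ operations. ∎

On the event used in this proof, the common ending point $\max_{i,j}\lfloor h^2S_{ij}^2/\lambda\rfloor+1$ of Zhong and Hong (2018) is $\mathcal O(Dn_0^2)$. Their whole run then takes only $k(D\log k)^{\mathcal O(1)}$ observations, so the screening time cannot be absorbed into the simulation time.

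The sample size in Corollary 1 is also out of reach for such procedures, whatever their continuation regions. The argument is a standard change of measure. Jamieson et al. (2013) give a related bound for nonadaptive sampling.

**Proposition 2** Let $k\ge16$, $\alpha\le1/8$ and $\delta=k^{-2}$, and let $\Sigma$ be the identity matrix. Consider a $(\delta,\alpha)$-PAC procedure that takes one observation from each survivor in every round, eliminates permanently, and selects a survivor. For some $\mu$ with $H=2k(k-1)$, it takes at least $(H\log k)/16$ observations with probability at least $1/4$.

*Proof.* Let $n=\lfloor(k\log k)/2\rfloor$, and let $F$ be the set of alternatives eliminated within $n$ rounds. If the procedure stops by then, count every unselected alternative as eliminated. Let $\mathbb P_0$ be the law of the first $n$ replications when $\mu=0$.

Raising $\mu_i$ to $2\delta$ makes $i$ the only $\delta$-optimal alternative. By Pinsker's inequality, it changes this law by at most $\delta\sqrt n\le1/8$ in total variation. Hence $\mathbb P_0(i\in F)\le1/4$ for every $i$, and $\mathbb P_0(|F|<k/2)\ge1/2$.

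Now raise one uniformly chosen mean to $k^{-1/2}$ instead. The chi-square divergence of this mixture from $\mathbb P_0$ is $(e^{n/k}-1)/k\le k^{-1/2}$. Their total variation distance is thus at most $k^{-1/4}/2\le1/4$. For some choice of the raised mean, $|F|<k/2$ therefore has probability at least $1/4$. On that event the procedure takes at least $kn/2\ge(k^2\log k)/8$ observations, while $H=2k(k-1)$. ∎

On these instances $\kappa=\sqrt2k^2$, and Corollary 1 gives $\mathcal O(H(\log\log k)^3)$ observations for fixed $\alpha$.

## 5 CONCLUSION

For jointly normal outputs, fast screening is compatible with CRNs. When $\alpha$ is fixed and $\kappa$ is polynomial in $k$, a PAC procedure can combine almost linear screening time with a sample-size bound that matches or improves on the published all-pairs bound.

The results concern growth rates. The constants are very large, the cost bounds hold with probability $1-\alpha$ rather than in expectation, and we make no claim about practical performance. The quantity $H$ is a benchmark for pairwise elimination, and we do not claim that it is a lower bound for all procedures. Whether the dependence of the sample size on $\varepsilon$ is necessary remains open.

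## REFERENCES

Alman, J., and R. Williams. 2015. "Probabilistic Polynomials and Hamming Nearest Neighbors". In *Proceedings of the 56th IEEE Symposium on Foundations of Computer Science*, 136–150.

Chan, T. M. 1998. "Approximate Nearest Neighbor Queries Revisited". *Discrete & Computational Geometry* 20(3):359–373.

Datar, M., N. Immorlica, P. Indyk, and V. S. Mirrokni. 2004. "Locality-sensitive Hashing Scheme Based on p-stable Distributions". In *Proceedings of the 20th Symposium on Computational Geometry*, 253–262.

Even-Dar, E., S. Mannor, and Y. Mansour. 2006. "Action Elimination and Stopping Conditions for the Multi-armed Bandit and Reinforcement Learning Problems". *Journal of Machine Learning Research* 7:1079–1105.

Har-Peled, S., P. Indyk, and A. Sidiropoulos. 2013. "Euclidean Spanners in High Dimensions". In *Proceedings of the 24th ACM-SIAM Symposium on Discrete Algorithms*, 804–809.

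Hong, L. J., J. Luo, and Y. Zhong. 2016. "Speeding Up Pairwise Comparisons for Large Scale Ranking and Selection". In *Proceedings of the 2016 Winter Simulation Conference*, 749–757.

Jamieson, K., M. Malloy, R. Nowak, and S. Bubeck. 2013. "On Finding the Largest Mean Among Many". arXiv:1306.3917.

Karnin, Z., T. Koren, and O. Somekh. 2013. "Almost Optimal Exploration in Multi-armed Bandits". In *Proceedings of the 30th International Conference on Machine Learning*, 1238–1246.

Kim, S.-H., and B. L. Nelson. 2001. "A Fully Sequential Procedure for Indifference-zone Selection in Simulation". *ACM Transactions on Modeling and Computer Simulation* 11(3):251–273.

Luo, J., L. J. Hong, B. L. Nelson, and Y. Wu. 2015. "Fully Sequential Procedures for Large-scale Ranking-and-selection Problems in Parallel Computing Environments". *Operations Research* 63(5):1177–1194.

Ni, E. C., D. F. Ciocan, S. G. Henderson, and S. R. Hunter. 2017. "Efficient Ranking and Selection in Parallel Computing Environments". *Operations Research* 65(3):821–836.

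Paulson, E. 1964. "A Sequential Procedure for Selecting the Population with the Largest Mean from k Normal Populations". *The Annals of Mathematical Statistics* 35(1):174–180.

Saad, E. M., G. Blanchard, and N. Verzelen. 2023. "Covariance Adaptive Best Arm Identification". arXiv:2306.02630.

Thorup, M., and U. Zwick. 2005. "Approximate Distance Oracles". *Journal of the ACM* 52(1):1–24.

Williams, R. 2005. "A New Algorithm for Optimal 2-constraint Satisfaction and Its Implications". *Theoretical Computer Science* 348(2–3):357–365.

Zhang, Z., and Y. Peng. 2024. "Sample-efficient 'Clustering and Conquer' for Parallel Large-scale Ranking and Selection". arXiv:2402.02196.

Zhong, Y., and L. J. Hong. 2018. "Fully Sequential Ranking and Selection Procedures with PAC Guarantee". In *Proceedings of the 2018 Winter Simulation Conference*.

Zhong, Y., and L. J. Hong. 2022. "Knockout-tournament Procedures for Large-scale Ranking and Selection in Parallel Computing Environments". *Operations Research* 70(1):432–453.

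Zhong, Y., S. Liu, J. Luo, and L. J. Hong. 2022. "Speeding Up Paulson's Procedure for Large-scale Problems Using Parallel Computing". *INFORMS Journal on Computing* 34(1):586–606.
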